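# The Cost of Robust Learning with a Continuum of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okumura (2025) shows that a buyer whose private valuation lies in a fixed finite set can learn at nearly the minimax rate against stationary sellers while holding an adaptive seller to her static monopoly revenue in the limit. We determine how fast that limit can be approached when valuations are continuous. Suppose that the buyer has at least three actions, the seller's prior has a bounded density, and her revenue curve has a unique quadratic peak. Let the buyer's stationary regret over $T$ periods be at most $R$, where $R$ lies between a constant times $\sqrt T$ and $T^{5/8-\varepsilon}$. Then the least per-period revenue he must concede above the static optimum is $\Theta((\log T/R)^{3/5})$. The lower bound covers algorithms that know the prior, and a prior-free algorithm attains it. Up to logarithmic factors, the best rate-optimal learner concedes $T^{-3/10}$ per period, and conceding nothing costs regret $T^{5/8}$. We find the corresponding exponents for peaks of every order greater than one. With only two actions, regret $O(\sqrt T\log T)$ suffices to concede nothing at large horizons.

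## 1 Introduction

An advertiser who uses bidding software pays for learning in two ways. The software spends money on bids that turn out to be poor. And when it abandons those bids, it shows the platform what the advertiser is willing to pay. The software can postpone this disclosure by imitating other advertisers, and it can use the delay to measure the terms on offer. Once it has revealed its valuation, however, the platform can raise prices by any amount that hides within the measurement error. Longer imitation reduces this error but wastes more money. How much revenue must an algorithm concede if it is to learn quickly?

Okumura (2025) introduced a model of repeated trade in which this question can be posed. His algorithm G-SE has cumulative regret $\widetilde O(\sqrt T)$ against stationary principals. For a fixed finite type set, it also protects information rents in the limit, and an adaptive principal's per-period revenue converges to the static optimum. He further shows that this revenue ceiling is necessary for protecting rents under all priors.

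This paper determines the optimal rate of convergence to the ceiling when types are continuous. We call the principal's per-period revenue minus her static optimum her *excess revenue*. The answer depends on the order $\alpha>1$ of the peak of her revenue curve, with $\alpha=2$ for the uniform prior and other priors with a quadratic peak. Suppose that the prior has a bounded density and that there are at least three actions. The least excess revenue compatible with regret $R$ is then

$$
\Theta\Big((\log T/R)^{\frac{\alpha+1}{2\alpha+1}}\Big)
\qquad\text{for}\qquad C\sqrt T\le R\le T^{\frac{2\alpha+1}{3\alpha+2}-\varepsilon}.
$$

Eliminating excess revenue costs regret $\widetilde\Theta(T^{(2\alpha+1)/(3\alpha+2)})$. Thus enforcing the ceiling at the horizon actually played requires a polynomial slowdown in learning, even for one known prior.

The lower bound uses a small lottery. Alongside the good, the principal sells a small chance of receiving it at a discount. The lottery costs her little, but it forces the types near the monopoly price to separate early from those above it. She then raises both prices slightly for agents who look like high types.

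The matching algorithm keeps types pooled after their initial exploration. It reads the length of this second phase from the empirical menu. Either pooling is cheap and can last long, or the menu is far from a posted price and already costs the principal revenue.

**Related literature.** The model, the static benchmark, and the idea of enforcing a type-independent empirical menu by a threat of exit are due to Okumura (2025). The error terms in his analysis of G-SE have order $T^{-1/4}\sqrt{\log T}$. We show that G-SE does concede this much under every prior with bounded density, so our algorithm improves on it polynomially whenever $\alpha$ is finite.

Braverman et al. (2018) and Deng et al. (2019) study optimizers who face learners. When values are redrawn each period, Kumar et al. (2024) obtain $O(\sqrt T)$ regret together with $O(\sqrt T)$ cumulative excess revenue in first-price auctions. Our lower bound rules out that combination in the present model, where the valuation persists. Lin and Chen (2024) bound a principal's payoff against a learner without private information. They show that randomized approximate best responses can lower her payoff, and our shading step uses this effect.

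We take the classification of priors by the order of the peak from Balseiro et al. (2024). They show that relaxing static incentive constraints by $\varepsilon$ is worth $\widetilde\Theta(\varepsilon^{\alpha/(2\alpha-1)})$ to a seller. Their seller profits from the buyer's mistakes, whereas ours profits from his need to avoid mistakes, and the exponents differ. Tsitsiklis et al. (2021) study the related cost of concealing a target from an observer of one's queries. Our change of measure follows the approach of Lai and Robbins (1985).

**Roadmap.** Section 2 sets up the model. Section 3 gives the lower bounds, Section 4 constructs the algorithm, and Section 5 combines the two. Section 6 treats the case of two actions, and Section 7 concludes. Complete proofs follow the references.

## 2 Model

We use Okumura's model with an interval of types and with payments normalized to $[0,1]$.

### 2.1 Repeated trade and regret

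An agent has a fixed private type $\theta\in[0,1]$ and a set of $K$ actions, one of which is an opt-out action $a_0$. In each of $T$ periods he chooses an action $a_t$. Simultaneously, the principal assigns to every action $a$ an allocation $x_t(a)\in\{0,1\}$ and a payment $p_t(a)\in[0,1]$, both zero for $a_0$. The agent observes the outcome of his own action and earns $\theta x_t(a_t)-p_t(a_t)$. The principal observes $a_t$ and earns $p_t(a_t)$.

An *algorithm* $\mathcal L$ assigns a possibly randomized strategy to each pair $(\theta,T)$, measurably in $\theta$. A *stationary policy* draws the principal's choices i.i.d. across periods. Under such a policy, the *gap* of an action is the amount by which its expected utility falls short of the best action's. We write $\operatorname{Reg}_T(\mathcal L)$ for the expected sum of the gaps of the chosen actions, maximized over types and stationary policies. Regret is therefore cumulative. An algorithm is *rate-optimal* if its regret is $\widetilde O(\sqrt T)$.

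### 2.2 Excess revenue

An adaptive principal knows $\mathcal L$ and may use any history-dependent strategy. Throughout, her prior $\pi$ has a density bounded by some $\bar f<\infty$. Let $V_T(\pi,\mathcal L)$ be the supremum of her expected time-average revenue. Given her strategy, $\bar u_T(\theta)$ denotes type $\theta$'s expected time-average utility.

The *revenue curve* is $\phi(q)=q\Pr_\pi(\theta\ge q)$. Its maximum $\operatorname{Rev}^*$ is the optimal static revenue, and its largest maximizer is $p^*\in(0,1)$. The *static screening rent* is $u^*(\theta)=(\theta-p^*)_+$. Define

$$
\operatorname{Exc}_T(\pi,\mathcal L)=V_T(\pi,\mathcal L)-\operatorname{Rev}^*,
\qquad D(q)=\operatorname{Rev}^*-\phi(q).
$$

**Definition 1 (Order of a prior).** A prior has *order* $\alpha\in(1,\infty)$ if, for some $\kappa,\kappa'>0$,

$$
\kappa|q-p^*|^\alpha\le D(q)\le\kappa'|q-p^*|^\alpha\qquad\text{for all }q\in[0,1].
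$$

It has order $\infty$ if $D$ vanishes on a left neighborhood of $p^*$. We set

$$
\gamma=\frac{\alpha+1}{2\alpha+1},\qquad \beta=\frac1{1+\gamma}=\frac{2\alpha+1}{3\alpha+2},
$$

with $\gamma=1/2$ and $\beta=2/3$ when $\alpha=\infty$.

Every prior with a unique optimal price and $\phi''(p^*)<0$ has order two. Positive constants $c,C$, and the meaning of "large $T$," may depend on $K$, on $\pi$, and on $\varepsilon$ where it appears. They do not depend on the algorithm or its regret budget.

## 3 Limits of fast learning

Our first result applies to every algorithm, including one designed for the principal's prior.

**Theorem 1 (Unavoidable extraction).** *Let $K\ge3$ and let $\pi$ have order $\alpha\in(1,\infty]$. For all large $T$, all $R\in[\sqrt T,T^{2/3}]$, and all $\ell\in[1,\log T]$, every algorithm with $\operatorname{Reg}_T(\mathcal L)\le R$ satisfies*

$$
\operatorname{Exc}_T(\pi,\mathcal L)\ \ge\ c\Big(\frac{\ell}{R}\Big)^{\gamma}-C\,e^{\ell}\,\frac{R\log T}{T}.
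$$

To see where the exponent comes from, let the principal offer a lottery that delivers the good with probability $d$ at unit price $p^*-d$. She also offers the good outright, priced so that type $p^*$ is indifferent between the two. This menu costs her about $d^{\alpha+1}$.

A marginal buyer of the lottery loses about $d$ each time he buys outright, so he can imitate high types for only about $R/d$ periods. With noisy payments, the mean outright price is then known to precision $\sqrt{d/R}$. A high type can sample the lottery only about $R$ times. Its payment has variance of order $d$, so he knows its mean to the same precision. The principal can therefore raise both prices by about $\sqrt{d/R}$ for those who have bought outright. Balancing $\sqrt{d/R}$ against $d^{\alpha+1}$ gives $R^{-\gamma}$.

**Remark 1 (Finite type sets).** The bound also holds on the grid $\{0,1/n,\dots,(n-1)/n\}$ with $n\ge\sqrt T$, for the prior obtained by rounding $\pi$ down and for $R\le T^{2/3}/2$. Indeed, extend a grid algorithm to $[0,1]$ by rounding types down. This adds at most $T/n\le R$ to its regret and preserves the principal's value, while rounding can only lower $\operatorname{Rev}^*$. There is no conflict with Okumura's results, which fix the type set and take limits.

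When the static optimum serves every type, excess revenue must come out of the agent's rent.

**Corollary 1 (Lost rents).** *Let $K\ge3$ and $\varepsilon>0$. For every large $T$ there is a prior $\pi_T$ with density at most $4$ that has the following property. Suppose that $\operatorname{Reg}_T(\mathcal L)\le R$ with $\sqrt T\le R\le T^{2/3-\varepsilon}$. Then every principal strategy with revenue at least $V_T(\pi_T,\mathcal L)-1/T$ gives*

$$
\int(u^*-\bar u_T)\,d\pi_T\ \ge\ c\sqrt{\log T/R}.
$$

*The left side is strictly positive whenever $\operatorname{Reg}_T(\mathcal L)\le c(T/\log T)^{2/3}$. Here $c$ does not depend on $T$.*

G-SE is defined for any valuation, so we can compare it with the lower bound.

**Proposition 1.** *For every $K\ge2$, every prior with bounded density, and all large $T$,*

$$
\operatorname{Exc}_T(\pi,\text{G-SE})\ge c\,T^{-1/4}\sqrt{\log T}.
$$

For priors of order two, this is polynomially larger than the $T^{-3/10}$ given by Theorem 1. The next section closes the gap.

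## 4 A nested pooling algorithm

A *menu* $M=(x_a,p_a)_a$ lists a mean allocation and a mean payment in $[0,1]$ for each action, with $(0,0)$ at $a_0$. For real $\theta$, write

$$
v_a^M(\theta)=\theta x_a-p_a,\qquad U^M(\theta)=\max_a v_a^M(\theta).
$$

Bars and hats on $v$ and $U$ refer to the menus $\bar M$ and $\widehat M$ defined below.

### 4.1 The algorithm

*Nested Pooling*, or NP, has one integer parameter $m\in[\sqrt T,T^{2/3}]$. Set

$$
\eta=\frac{3\log T}{m},\qquad \omega=\sqrt\eta,\qquad \sigma=\sqrt{T\log T},\qquad r=\frac mT .
$$

**Shading.** The agent privately draws $s\in[0,1/2]$ with $\Pr(s>y)=\min\{1/2,r/y\}$ for $0<y<1/2$. He multiplies his valuation by $1-s$. In the rest of the description, $\theta$ is this shaded valuation.

**Phase 1: common exploration.** The agent plays each action $m$ times in a fixed order and records the menu $\bar M$ of average outcomes. Put $\bar q=1-\bar U(1)$. Let $d$ be the least number in $[\eta^{1/3},1]$ such that

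$$
\bar U(\bar q-d)\le d^2. \tag{1}
$$

Such a number exists because $\bar U$ vanishes on $(-\infty,0]$. It measures how far $\bar M$ is from the posted price $\bar q$. Set

$$
z=\bar q-2d,\qquad N=\lceil m/d\rceil,\qquad w=13\sqrt{\eta d}.
$$

An action is *small* if $\bar x_a\le36d$ and $\bar p_a\le 36d$. A menu is *plausible* if $|\sqrt{y_a}-\sqrt{\bar y_a}|\le\omega$ for every $a$ and both $y\in\{x,p\}$.

**Phase 2: nested pooling.** For each action $a$ that is not small, let

$$
t_a=\max\{t\in[0,1]:\ t\ge z,\ \ \bar v_a(t)\ge\bar U(t)-8\omega\},
$$

provided this set is nonempty. List these actions in decreasing order of $t_a$, breaking ties by a fixed rule. The list does not depend on the type.

Let $B(\theta)$ be the set of listed actions with $z\le\theta\le t_a$. It is an initial segment of the list. The agent plays its members in order, each for $N$ consecutive periods. His estimates $(\widehat x_a,\widehat p_a)$ for these actions are the block averages, each moved to the nearest value allowed by plausibility. For small actions he keeps the Phase 1 estimates.

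**Phase 3: learning among near-optimal actions.** Let $A(\theta)$ consist of $B(\theta)$ and all small actions. For the remaining periods, the agent runs EXP3 on

$$
\Big\{a\in A(\theta):\ \widehat v_a(\theta)\ge\max_{b\in A(\theta)}\widehat v_b(\theta)-4w\Big\}.
$$

**Exit.** The *reference outcome* of action $a$ is $(\bar x_a-2\omega,\ \bar p_a+2\omega)$ in Phase 2 and $(\widehat x_a-w,\ \widehat p_a+w)$ in Phase 3. From the start of Phase 2, the agent keeps totals of the realized and reference outcomes of his actions. He opts out permanently as soon as realized payments exceed reference payments by more than $\sigma$, or realized allocations fall short of reference allocations by more than $\sigma$.

Since $N\le2m^{4/3}\le2T^{8/9}$, the first two phases take $o(T)$ periods.

### 4.2 Regret and revenue guarantees

**Theorem 2 (Nested pooling).** *Fix $K\ge2$. For all large $T$ and all integers $m\in[\sqrt T,T^{2/3}]$, NP has the following properties.*

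1. *$\operatorname{Reg}_T(\mathrm{NP})\le C_Km$, where $C_K\ge1$ depends only on $K$.*
2. *For every prior of order $\alpha\in(1,\infty]$,*
$$
\operatorname{Exc}_T(\pi,\mathrm{NP})\ \le\ C\Big(\frac{\log T}{m}\Big)^{\gamma}-c\,\frac{m\log T}{T}.
$$
*With $\gamma=1/2$, this holds for every prior with bounded density.*

*Moreover, fix any prior with bounded density and any sequence of admissible parameters $m$. Along every sequence of principal strategies with revenue $V_T(\pi,\mathrm{NP})-o(1)$,*

$$
\int(u^*-\bar u_T)_+\,d\pi\longrightarrow0 .
$$

The last statement is the counterpart of Okumura's rent guarantee for atomless priors.

The proof rests on three facts. First, every action that a type plays in Phase 2 has gap $O(d)$ for him, so this phase costs $O(m)$. Second, all types play initial segments of one list. Their estimates are therefore parts of a single menu, and the principal can gain only $O(w)$ over that menu's static revenue. Third, unless $d$ is at its floor, that revenue is at least $cd^{\alpha+1}$ below the optimum. She thus faces the same balance between $\sqrt{\eta d}$ and $d^{\alpha+1}$ as in Section 3. Shading supplies the negative term.

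## 5 Optimality of nested pooling

The two theorems together identify the trade-off.

**Theorem 3 (The optimal trade-off).** *Let $K\ge3$, let $\pi$ have order $\alpha\in(1,\infty]$, and let $T$ be large.*

1. *For each $\varepsilon>0$, uniformly over $2C_K\sqrt T\le R\le T^{\beta-\varepsilon}$,*
$$
\inf_{\mathcal L:\ \operatorname{Reg}_T(\mathcal L)\le R}\operatorname{Exc}_T(\pi,\mathcal L)=\Theta\Big(\Big(\frac{\log T}{R}\Big)^{\gamma}\Big).
$$
*NP attains this rate without knowing $\pi$ or $\alpha$.*
2. *The infimum of $\operatorname{Reg}_T(\mathcal L)$ over algorithms with $\operatorname{Exc}_T(\pi,\mathcal L)\le0$ lies between $c(T/\log T)^\beta$ and $C_KT^\beta$.*

Up to logarithmic factors, the two ends of the trade-off are as follows.

| Peak of the revenue curve | Least excess revenue of a rate-optimal learner | Least regret with no excess revenue |
|---|---|---|
| Quadratic | $T^{-3/10}$ | $T^{5/8}$ |
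| Order $\alpha>1$ | $T^{-(\alpha+1)/(4\alpha+2)}$ | $T^{(2\alpha+1)/(3\alpha+2)}$ |
| Flat | $T^{-1/4}$ | $T^{2/3}$ |

## 6 Extension: a single purchase action

The lower bound uses two purchase actions besides the opt-out action. This requirement cannot be dropped.

**Proposition 2.** *If $K=2$, there is an algorithm with regret $O(\sqrt T\log T)$ such that, for every prior with bounded density, $\operatorname{Exc}_T(\pi,\mathcal L)<0$ for all large $T$.*

With one purchase action, all types can behave identically until they leave for good. The principal then cannot treat any two remaining buyers differently.

## 7 Conclusion

With continuous types and at least two purchase actions, learning quickly has a polynomial cost that limit criteria do not record. For peaks of order greater than one, the shape of the revenue curve determines this cost, and knowing the prior does not improve its order. Three questions remain open: the rate at a kink ($\alpha=1$), the logarithmic factor in the second part of Theorem 3, and the optimal convergence rate of individual rents under a fixed prior.

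# Appendix

We write $\operatorname{kl}$ for the relative entropy between Bernoulli laws and use the standard bounds

$$
(\sqrt u-\sqrt v)^2\le\operatorname{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.
$$

## A Proofs of the lower bounds

### A.1 Unavoidable extraction (Theorem 1)

Let $S=\Pr_\pi(\theta\ge p^*)$, $g=S/(2\bar f)$, and $\lambda=128\bar f/S$. Call a type *high* if $\theta\ge p^*+g$. High types have mass at least $S/2$. We will choose $d$ and $h$ so that

$$
0<d\le p^*/2,\qquad 0<h\le d/2,\qquad H:=\lceil\lambda R/d\rceil\le T/2. \tag{2}
$$

*Two stationary policies.* Put $q_0=p^*-d$ and $q_1=q_0+h$. Fix two actions $a,b$ other than $a_0$. For $j\in\{0,1\}$, define policy $\mu_j$ as follows.

- Action $a$ allocates with probability $d$. Its payment is an independent Bernoulli variable with mean $dq_j$.
- Action $b$ always allocates. Its payment is Bernoulli with mean $dq_j+(1-d)p^*$.
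- Every other action gives $(0,0)$.

Think of two lots, one of size $d$ at unit price $q_j$ and one of size $1-d$ at unit price $p^*$. An action buys neither lot, the first, or both. An optimal action buys exactly the lots whose unit price is at most $\theta$, and pays on average

$$
P_j(\theta)=dq_j\mathbf 1\{\theta\ge q_j\}+(1-d)p^*\mathbf 1\{\theta\ge p^*\}.
$$

*The principal's strategy.* Let $\mathbb P_j^\theta$ be the law of the agent's history over the first $H$ periods under $\mu_j$. The two laws have the same finite support. The agent's action probabilities cancel in $\Lambda=\log(\mathbb P_0^\theta/\mathbb P_1^\theta)$, so the principal can compute $\Lambda$ without knowing $\theta$. Define

$$
G=\{b\text{ is chosen in at least }H/2\text{ of the first }H\text{ periods}\}\cap\{\Lambda\le\ell\}.
$$

She uses $\mu_0$ for $H$ periods. Afterwards she uses $\mu_1$ if $G$ occurred and $\mu_0$ otherwise.

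*High types often face the increase.* For a high type, every action other than $b$ has gap at least $g/2$ under $\mu_0$. He therefore uses such actions at most $2R/g$ times in expectation. By Markov's inequality, the first condition in $G$ fails with probability at most $4R/(gH)\le1/4$.

By the chain rule, $\mathbb E_0^\theta\Lambda$ is the sum over actions of the expected number of selections times the one-period relative entropy. Hence

$$
\mathbb E_0^\theta\Lambda\le\frac{2R}{g}\cdot\frac{4dh^2}{p^*}+H\cdot\frac{2d^2h^2}{p^*(1-p^*)}\le C_1Rdh^2,
$$

where $C_1$ depends only on $\pi$. Set

$$
h=\sqrt{\frac{\ell}{8C_1Rd}} .
$$

The negative part of $\Lambda$ satisfies $\mathbb E_0^\theta\Lambda_-=\mathbb E_1^\theta[e^{\Lambda}\Lambda_-]\le1/e$. Markov's inequality then gives $\mathbb P_0^\theta(\Lambda>\ell)\le1/8+1/e<1/2$. Thus $\mathbb P_0^\theta(G)\ge1/4$ for every high type.

*Marginal types rarely face it.* If $\theta\in[q_0,q_1)$, the gap of $b$ under $\mu_0$ is $(1-d)(p^*-\theta)\ge d/4$. Hence $\mathbb P_0^\theta(G)\le8R/(dH)\le8/\lambda$.

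*Revenue under optimal choices.* The difference $P_1-P_0$ equals $dh$ for $\theta\ge q_1$, is at least $-d$ on $[q_0,q_1)$, and vanishes below $q_0$. Therefore

$$
\int\mathbb P_0^\theta(G)\,(P_1-P_0)\,d\pi\ \ge\ \frac{dhS}{8}-d\cdot\bar fh\cdot\frac8\lambda=\frac{dhS}{16}.
$$

Also $\int P_0\,d\pi=\operatorname{Rev}^*-dD(p^*-d)$. Suppose that we credit the principal with $P_j(\theta)$ in each period in which $\mu_j$ is in force. Her expected time-average credit is then at least

$$
\operatorname{Rev}^*-dD(p^*-d)+dhS/32. \tag{3}
$$

*Revenue lost to suboptimal choices.* Fix any type, and measure each period's gap under the policy then in force. Periods under $\mu_0$ contribute at most $R$ to the expected total gap, because play up to any switch has the same law as under stationary $\mu_0$. Periods under $\mu_1$ contribute at most $e^\ell R$. Indeed, each history in $G$ is at most $e^\ell$ times as likely as under stationary $\mu_1$, and its continuation has the same law. The expected time-average gap is thus at most $\rho=2e^\ell R/T$.

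Let $\delta(\theta)$ be the distance from $\theta$ to $\{q_0,q_1,p^*\}$. Omitting a profitable lot lowers the payment by at most its size, and lowers utility by at least $\delta(\theta)$ times its size. Buying an unprofitable lot raises the payment and lowers utility. The expected time-average payment therefore falls short of the credit by at most $\min\{1,\rho/\delta(\theta)\}$. The integral of this bound under $\pi$ is at most

$$
6\bar f\int_0^1\min\{1,\rho/y\}\,dy\le C\rho\log T.
$$

Together with (3), this gives

$$
\operatorname{Exc}_T(\pi,\mathcal L)\ge dhS/32-dD(p^*-d)-Ce^\ell R\log T/T. \tag{4}
$$

*Choice of $d$.* If $\alpha=\infty$, fix $d\le p^*/2$ with $D(p^*-d)=0$. Then (2) holds for large $T$, and $dh$ is a constant times $\sqrt{\ell/R}$.

If $\alpha<\infty$, let $d=c_1(\ell/R)^{1/(2\alpha+1)}$. Then

$$
h=(8C_1)^{-1/2}c_1^{-\alpha-1/2}d^\alpha.
$$

Fix $c_1$ small enough that $\kappa'd^\alpha\le hS/64$. As $T$ grows, $d\to0$ uniformly in $R$ and $\ell$. Since $\alpha>1$, we also have $h/d\to0$ and $H=O(R^{4/3})=o(T)$. Thus (2) holds for large $T$. The first two terms of (4) sum to at least $dhS/64=c(\ell/R)^\gamma$. ∎

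### A.2 Lost rents (Corollary 1)

We first record two consequences of Theorem 1. Suppose that $\sqrt T\le R\le T^{\beta-\varepsilon}$, and take $\ell=\varepsilon\log T$. The error term is then at most $CR^{-\gamma}T^{-\varepsilon\gamma}\log T$, so

$$
\operatorname{Reg}_T(\mathcal L)\le R\quad\Longrightarrow\quad\operatorname{Exc}_T(\pi,\mathcal L)\ge c(\log T/R)^\gamma. \tag{5}
$$

Next take $\ell=1$ and $R=c_2(T/\log T)^\beta$ with $c_2$ small. The error term is then at most half the main term, so

$$
\operatorname{Reg}_T(\mathcal L)\le c_2(T/\log T)^\beta\quad\Longrightarrow\quad\operatorname{Exc}_T(\pi,\mathcal L)\ge c(\log T/T)^{\beta\gamma}. \tag{6}
$$

Now define $\pi_0$ on $[1/4,1]$ by $\Pr(\theta\ge q)=1/(4q)$ for $q\in[1/4,1/2]$ and $\Pr(\theta\ge q)=1-q$ for $q\in[1/2,1]$. This prior has order $\infty$ and static revenue $1/4$. Let $\pi_T$ put weight $1-1/T$ on $\pi_0$ and weight $1/T$ on the uniform law on $[1/4,1/2]$.

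The density of $\pi_T$ is at most $4$, and its unique optimal price is $1/4$. Hence $u^*(\theta)=\theta-1/4$ on its support. Moreover, $V_T(\pi_T,\mathcal L)\ge V_T(\pi_0,\mathcal L)-1/T$. A type's utility is at most his valuation minus his payment, so

$$
\int(u^*-\bar u_T)\,d\pi_T\ge V_T(\pi_T,\mathcal L)-\frac1T-\frac14\ge\operatorname{Exc}_T(\pi_0,\mathcal L)-\frac2T.
$$

Apply (5) and (6) to $\pi_0$. ∎

### A.3 Extraction from G-SE (Proposition 1)

G-SE samples each action $m=\lceil\sqrt T\rceil$ times. It then runs successive elimination with confidence radius $\rho_n=C_0\sqrt{\log T/n}$ after $n$ observations. It exits only if a running mean differs from its initial estimate by more than $\rho_m+\rho_n$.

Let one action $b$ allocate with certainty, at price $p^*$ for the first $\lfloor T/2\rfloor$ periods and at price $p^*+\rho_m$ thereafter. Let all other actions give $(0,0)$. The exit test never triggers.

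Consider type $p^*+\delta$ with $\delta>0$, and let $n_\delta=K(m+1+4C_0^2\log T/\delta^2)$. If $n_\delta\le\lfloor T/2\rfloor$, he eliminates every action except $b$ within $n_\delta$ periods and buys from then on. In all cases, his average payment is at least

$$
p^*+\rho_m/2-\min\{1,3n_\delta/T\}.
$$

Integrating over these types gives revenue at least $\operatorname{Rev}^*+S\rho_m/2-O(\sqrt{\log T/T})$. ∎

## B Nested pooling (Theorem 2)

### B.1 Menus and shading

For any menu $M$, the function $U^M$ is convex, nondecreasing, $1$-Lipschitz, and zero on $(-\infty,0]$. Let $Q\in[0,1]$ be a random price whose distribution function on $[0,1)$ is the right derivative of $U^M$. Then

$$
U^M(\theta)=\mathbb E_Q(\theta-Q)_+\quad(\theta\le1),\qquad \mathbb E_QQ=1-U^M(1).
$$

For all but finitely many types, an optimal action pays

$$
P(\theta)=\theta\,(U^M)'(\theta)-U^M(\theta)=\mathbb E_Q[Q\mathbf 1\{Q\le\theta\}].
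$$

Hence $\int P\,d\pi=\mathbb E_Q\phi(Q)$. Let $P_\delta(\theta)$ be the largest payment among actions with gap at most $\delta$ in $M$.

**Lemma B.1.** *For every menu and every prior with density at most $\bar f$,*

$$
\int(P_\delta-P)\,d\pi\le(1+2\bar fK^2)\delta.
$$

*Proof.* If $a$ has gap at most $\delta$ and $b$ is optimal, then $p_a-p_b\le|x_a-x_b|+\delta$. Thus, almost everywhere,

$$
P_\delta(\theta)-P(\theta)\le\delta+\sum_{a,b}|x_a-x_b|\,\mathbf 1\{|v_a^M(\theta)-v_b^M(\theta)|\le\delta\}.
$$

Each nonzero summand is supported on an interval of length at most $2\delta/|x_a-x_b|$. ∎

**Lemma B.2.** *Let $T$ be large and $0<r\le T^{-1/3}$. Shading with parameter $r$ turns an algorithm with regret at most $R_0$ into one with regret at most $2R_0+2rT$. The law $\widetilde\pi$ of the shaded type has density at most $2\bar f$, and its revenue curve satisfies*

$$
\widetilde\phi(q)\le\operatorname{Rev}^*\Big(1-\frac{r\log T}{4}\Big)-\frac{D(q)}2. \tag{7}
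$$

*Proof.* Fix a stationary policy, and let $U$ and $Q$ correspond to its menu of means. Condition on $s$ and put $\widetilde\theta=(1-s)\theta$. Let $u(t)$ be the expected average utility of the resulting play, evaluated at valuation $t$. This function is affine, lies below $U$, and satisfies $u(\widetilde\theta)\ge U(\widetilde\theta)-R_0/T$. Since $u(\theta)=2u(\widetilde\theta)-u(2\widetilde\theta-\theta)$,

$$
U(\theta)-u(\theta)\le\frac{2R_0}T+\big[U(\theta)-2U(\widetilde\theta)+U(2\widetilde\theta-\theta)\big].
$$

The bracket is at most $\mathbb E_Q[(\theta-Q)\mathbf 1\{0<\theta-Q<2s\theta\}]$. Because $\Pr(s>y)\le r/y$, its expectation over $s$ is at most $2r$. This proves the regret bound.

The density bound follows from $1-s\ge1/2$. Finally,

$$
\widetilde\phi(q)=\mathbb E_s\big[(1-s)\,\phi\big(q/(1-s)\big)\big].
$$

Inequality (7) follows because $\Pr(s=0)=1/2$ and $\mathbb Es=r+r\log(1/(4r))\ge(r\log T)/4$. ∎

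### B.2 Properties of the pools

We have $\eta\le d^3$, and hence $\omega\le d/32$ for large $T$. Every plausible menu satisfies

$$
|y_a-\bar y_a|\le2\omega,\qquad |y_a-\bar y_a|\le2\sqrt{\eta\min\{y_a,\bar y_a\}}+\eta\qquad(y\in\{x,p\}). \tag{8}
$$

In particular, its utilities on $[0,1]$ are within $4\omega$ of those of $\bar M$. For small actions, (8) gives $|y_a-\bar y_a|\le w$.

**Lemma B.3.** *Let $M$ be plausible and let $\theta\in[0,1]$.*

1. *Every optimal action for $\theta$ in $M$ belongs to $A(\theta)$.*
2. *Every action in $B(\theta)$ has gap at most $4d$ for $\theta$ in $M$.*
3. *Suppose that $d>\eta^{1/3}$ and that $M$ agrees with $\bar M$ on small actions. Then, for every $\alpha\in(1,\infty)$, the random price of $M$ satisfies $\mathbb E_Q|Q-\mathbb E_QQ|^\alpha\ge8^{1-\alpha}d^{\alpha+1}$.*

*Proof.* (1) Let $a$ be optimal in $M$. Its gap in $\bar M$ is at most $8\omega$. If $\theta\ge z$, it is therefore either small or listed with $t_a\ge\theta$.

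Suppose that $\theta<z$. Since $v_a^M(\theta)\ge0$, we have $p_a\le x_a$. By (1) and (8),

$$
dx_a\le v_a^M(\bar q-d)\le d^2+4\sqrt{\eta x_a}+2\eta .
$$

Dividing by $d^2$ gives $x_a/d\le3+4\sqrt{x_a/d}$, so $x_a\le25d$. Both $\sqrt{\bar x_a}$ and $\sqrt{\bar p_a}$ are then at most $5\sqrt d+\omega\le6\sqrt d$. Thus $a$ is small.

(2) Since $\bar U$ is $1$-Lipschitz, $\bar U(t_a)\ge t_a-\bar q$. For $z\le\theta\le t_a$, it follows that

$$
\bar v_a(\theta)\ge\bar v_a(t_a)-(t_a-\theta)\ge\theta-\bar q-8\omega.
$$

On the other hand, (1) gives

$$
\bar U(\theta)\le\bar U(z)+\theta-z\le d^2+\theta-\bar q+2d.
$$

The gap is thus at most $3d+8\omega$ in $\bar M$, and at most $3d+16\omega\le4d$ in $M$.

(3) By minimality of $d$ and continuity, (1) holds with equality. Choose $a$ with $\bar v_a(\bar q-d)=d^2$. Then $\bar q-d>0$ and $\bar p_a\le\bar x_a$. We claim that $v_a^M(\bar q-d/4)\ge d^2$. This is immediate if $a$ is small. Otherwise $\bar x_a>36d$, and (8) gives

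$$
v_a^M(\bar q-d/4)\ge d^2+\tfrac34d\bar x_a-4\sqrt{\eta\bar x_a}-2\eta\ge d^2+\big(\tfrac34-\tfrac23-\tfrac1{18}\big)d\bar x_a\ge d^2.
$$

Now $\mathbb E_QQ\ge\bar q-4\omega\ge\bar q-d/8$. The claim therefore implies

$$
\mathbb E_Q\big(\mathbb E_QQ-d/8-Q\big)_+\ge d^2.
$$

Conclude using $|y|^\alpha\ge(d/8)^{\alpha-1}(y-d/8)_+$. ∎

### B.3 Stationary regret

Fix a stationary policy with mean menu $M$. Consider first the algorithm without shading or exit.

For an average of $m$ i.i.d. variables in $[0,1]$ with mean $y$, the tail beyond $y'$ has probability at most $e^{-m\operatorname{kl}(y',y)}$ (Hoeffding, 1963, Theorem 1). Hence $M$ is plausible except with probability $4Ke^{-m\eta}=4KT^{-3}$. By Hoeffding's quadratic bound, each Phase 2 average is within $\sqrt{\eta d}$ of its mean except with probability $2e^{-2N\eta d}\le2T^{-6}$.

Suppose that none of these exceptional events occurs. Projection onto an interval containing the mean does not increase an error, so all estimates on $A(\theta)$ are accurate to within $w$. By Lemma B.3(1), the Phase 3 set then contains an optimal action.

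Phase 1 costs at most $2Km$. By Lemma B.3(2), Phase 2 costs at most $4dKN\le8Km$. For rewards in an interval of length two, EXP3 has expected regret at most $2\sqrt{2TK\log K}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The total is $O(m)$.

On the same event, reference payments are at least the true means and reference allocations are at most the true means. The exit rule can then trigger only if one of the martingales

$$
\sum_t\big(p_t(a_t)-p_{a_t}\big),\qquad\sum_t\big(x_{a_t}-x_t(a_t)\big),
$$

started after Phase 1, exceeds $\sigma$. By the maximal Azuma–Hoeffding inequality, each does so with probability at most $e^{-2\sigma^2/T}=T^{-2}$. All exceptional events together add $O(1)$ to regret. Lemma B.2 with $r=m/T$ now proves part 1.

### B.4 Revenue

Fix any principal strategy, and draw all of her randomization in advance. Run this strategy against a fictitious agent who completes Phase 1, plays the entire Phase 2 list, and never exits. Let $\widehat M$ consist of his projected block averages for listed actions and the Phase 1 averages for all other actions. This menu is plausible and agrees with $\bar M$ on small actions. Below, $Q$, $P$, and $P_\delta$ refer to $\widehat M$.

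The objects $\bar M$, $d$, $w$, and $\widehat M$ depend only on the principal's randomization. Each set $B(\theta)$ is an initial segment of the list. By induction on the period, every shaded type's play therefore coincides with the fictitious run until he finishes Phase 2 or exits. In particular, a type who reaches Phase 3 holds exactly the entries of $\widehat M$ on $A(\theta)$.

By Lemma B.3(1), his Phase 3 actions have gap at most $4w$ in $\widehat M$, so their reference payments are at most $P_{4w}(\theta)+w$. By Lemma B.3(2) and (8), his Phase 2 reference payments are at most $P_{4d}(\theta)+d$.

Let $\Gamma(\theta)\in[0,1]$ be the fraction of all periods that he spends in Phases 2 and 3 before exit takes effect. By the exit rule, his time-average payment is at most

$$
\Gamma P+(P_{4w}-P+w)+\frac{KN}{T}(P_{4d}-P+d)+\frac{Km+\sigma+1}{T}.
$$

Integrate this bound under $\widetilde\pi$ and apply Lemma B.1. We have $Nd\le2m$ and $\sigma/T\le\eta^{2/3}\le w$. The expected revenue is therefore at most

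$$
\mathbb E\Big[\int\Gamma P\,d\widetilde\pi+Cw\Big]+\frac{Cm}{T}.
$$

Now use $\int P\,d\widetilde\pi=\mathbb E_Q\widetilde\phi(Q)$ and (7). For large $T$, the shading term absorbs $Cm/T$, which leaves

$$
\text{revenue}-\operatorname{Rev}^*\le\mathbb E\Big[Cw-\tfrac12\mathbb E_QD(Q)-\int(1-\Gamma)P\,d\widetilde\pi\Big]-c\,\frac{m\log T}{T}. \tag{9}
$$

Since $w\le13\sqrt\eta$, this proves the bound with $\gamma=1/2$ for every prior with bounded density.

Suppose that $\pi$ has finite order $\alpha$. If $d=\eta^{1/3}$, then $w=13\eta^{2/3}\le13\eta^\gamma$. Otherwise, Lemma B.3(3) gives

$$
\mathbb E_QD(Q)\ge\kappa\,\mathbb E_Q|Q-p^*|^\alpha\ge\kappa2^{-\alpha}\,\mathbb E_Q|Q-\mathbb E_QQ|^\alpha\ge cd^{\alpha+1}.
$$

The bracket in (9) is then at most $C\sqrt{\eta d}-cd^{\alpha+1}$. This is positive only if $d=O(\eta^{1/(2\alpha+1)})$, in which case it is $O(\eta^\gamma)$. The bracket is thus $O(\eta^\gamma)$ on every path, which proves part 2.

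### B.5 Rents

Suppose that the principal posts $p^*$ in every period. A type $\theta>p^*$ then misses at most $C_Km/(\theta-p^*)$ purchases in expectation. Dominated convergence gives $\liminf V_T\ge\operatorname{Rev}^*$. Along strategies with revenue $V_T-o(1)$, inequality (9) therefore forces

$$
\mathbb E\,D(Q)\to0,\qquad\mathbb E\int(1-\Gamma)P\,d\widetilde\pi\to0, \tag{10}
$$

where the first expectation is over both $\widehat M$ and $Q$.

The function $D$ is continuous, and its zeros lie in $[\operatorname{Rev}^*,p^*]$. With $c_3=\operatorname{Rev}^*/2$, it follows that

$$
\mathbb E(Q-p^*)_+\to0,\qquad\Pr(Q<c_3)\to0. \tag{11}
$$

Consider a type $\theta$ with shaded valuation $\widetilde\theta$. His Phase 3 reference outcomes are worth at least $\widehat U(\widetilde\theta)-6w$ at valuation $\widetilde\theta$. The first two phases take $o(T)$ periods, and $\theta\ge\widetilde\theta$. By the exit rule, his true time-average utility is at least $\Gamma(\widetilde\theta)\widehat U(\widetilde\theta)-o(1)$, uniformly over types and paths.

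The random-price representation gives

$$
u^*(\theta)-s-\mathbb E_Q(Q-p^*)_+\ \le\ \widehat U(\widetilde\theta)\ \le\ \Pr\nolimits_Q(Q<c_3)+P(\widetilde\theta)/c_3.
$$

Write $\Gamma\widehat U=\widehat U-(1-\Gamma)\widehat U$. His shortfall from $u^*(\theta)$ is then at most

$$
s+\mathbb E_Q(Q-p^*)_++\Pr\nolimits_Q(Q<c_3)+\big(1-\Gamma(\widetilde\theta)\big)P(\widetilde\theta)/c_3+o(1).
$$

This bound is nonnegative. Its expectation over types and play tends to zero by (10), (11), and $\mathbb Es\to0$. ∎

## C The optimal trade-off (Theorem 3)

The lower bounds are (5) and (6). For the upper bound in part 1, apply Theorem 2 with $m=\lfloor R/C_K\rfloor$. For part 2, take $m=\lfloor T^\beta\rfloor$. Then $m/T$ and $m^{-\gamma}$ have the same order, so

$$
\operatorname{Exc}_T(\pi,\mathrm{NP})\le m^{-\gamma}\big(C(\log T)^\gamma-c\log T\big).
$$

This is negative for large $T$ because $\gamma<1$. ∎

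## D A single purchase action (Proposition 2)

Let $\sigma=\sqrt{T\log T}$. The agent starts by buying in every period. Let $Y_t=(Y_t^x,Y_t^p)$ be his total allocation and payment after $t$ purchases. Say that $(x,p)\in[0,1]^2$ *fits through $t$* if $\|Y_j-j(x,p)\|_\infty\le\sigma$ for all $j\le t$. He opts out permanently after the first period $t$ in which either no pair fits through $t$ or $\theta Y_t^x-Y_t^p<-2\sigma$.

Under a stationary policy, the true means fit throughout with probability at least $1-4T^{-2}$. On this event, an agent with mean purchase utility $u\ge0$ never stops. An agent with $u<0$ continues after period $t$ only if $t|u|\le4\sigma$. Regret is therefore $O(\sigma)$.

Against an adaptive principal, draw her randomization in advance and run her strategy against a fictitious agent who always buys. Let $(x,p)$ fit through the last period through which any pair fits. Put $q=\min\{1,p/x\}$, with $q=1$ if $x=0$.

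Every type follows the fictitious run until he stops. A type who buys $t+1$ times thus pays at most $tp+\sigma+1$ and satisfies $t(p-\theta x)\le4\sigma$. If $q\le\theta<1$, then $tp\le Tq$. If $\theta<q$, then $p-\theta x\ge p(q-\theta)$, so

$$
\frac{tp}{T}\le\min\Big\{1,\frac{4\sigma}{T(q-\theta)}\Big\}.
$$

Now add shading with $r=\log T/\sqrt T$. By Lemma B.2, regret is $O(\sqrt T\log T)$. Integrating the payment bounds under $\widetilde\pi$ shows that revenue is at most $\max_q\widetilde\phi(q)+C\sigma\log T/T$. By (7),

$$
\operatorname{Exc}_T(\pi,\mathcal L)\le\frac{C(\log T)^{3/2}-\tfrac14\operatorname{Rev}^*(\log T)^2}{\sqrt T},
$$

which is negative for large $T$. ∎
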